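\documentclass[aps,preprint]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\vt{\vartheta}

\begin{document}

\title{Number of voids in the spectrum of deep-Hebbian neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A network that stores a cyclic sequence by an asymmetric Hebbian rule of length $d$ has a coupling matrix whose limiting spectrum is pierced by voids. Jiang, Chen, Hou and Huang found these voids at memory loads $\alpha<1$ and reported that there are $d$ of them. We ask how many voids there are at a given load. For every $d\ge2$ there are exactly $2d-2$ at sufficiently small load, and none for $\alpha\ge4(d+1)$. For the rule without a concurrent Hebbian term and for large $d$, the count drops abruptly at unit load. It is exactly $2d-2$ for $\alpha\le1-\delta$. For $\alpha\ge1+\delta$ and $d/\alpha\to\infty$ it is asymptotic to $d/[\alpha\ln(d/\alpha)]$, and we determine the next correction as well. The last void of this rule closes only at a load of order $d$. The proofs rest on an exact contour representation of the spectral boundary, which also gives the right edge of this rule's spectrum in closed form for every $d$.
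\end{abstract}

\maketitle

\section{Introduction}
Temporally asymmetric Hebbian plasticity is a basic mechanism for storing sequences in recurrent networks~\cite{SK,GPB}. When each pattern is linked only to its successor, the coupling matrix is a lag-one autocovariance matrix. Its nonzero eigenvalues fill a ring at load $\alpha<1$ and a disk at $\alpha>1$. This was derived diagrammatically in Ref.~\cite{NT} and proved for complex entries in Ref.~\cite{BH}. The spectrum thus has one void, which closes when the matrix reaches full rank.

Jiang, Chen, Hou and Huang~\cite{JCHH} linked each pattern to its next $d$ successors. They derived equations for the spectral boundary of this deep-Hebbian network, and their numerical solutions showed a new feature, a family of nested voids. They located the voids at $\alpha<1$ and identified their number with $d$. Boundary equations for general products of random matrices have since been derived in Ref.~\cite{BP}, and a related additive model with a fixed banded symbol is studied in Ref.~\cite{BCC}. Such equations describe the boundary point by point and do not say how many components it has. To our knowledge, the voids have not been counted for any $d>1$.

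In this work we count them, and find a picture quite different from the single ring. At small load there are $2d-2$ voids, and $d$ is their number up to complex conjugation. Full rank does not close them all. For a long rule without a concurrent term, it leaves a fraction of order $1/\ln d$, and these survivors disappear gradually as the load grows to order $d$.

Two observations make the count possible. In suitable angular coordinates, the self-intersecting curve traced by the eigenvalues of the learning kernel becomes a family of parallel lines. In the same coordinates, a contour deformation locates the critical points of the function whose level set is the boundary.

\section{Model}
Let $\xi$ be a $P\times N$ matrix of independent Rademacher or standard real Gaussian entries, whose rows are the patterns. Let $U$ be the cyclic shift of size $P$. The coupling matrix of Ref.~\cite{JCHH} is
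\begin{equation}
J=\frac1N\,\xi^{\rm T}\Lambda(U)\,\xi,\qquad \Lambda(z)=c+\gamma p(z),\qquad p(z)=z+z^2+\dots+z^d .
\end{equation}
The real numbers $c$ and $\gamma\neq0$ are the strengths of the concurrent and the pattern-separated terms. We let $N\to\infty$ with $P/N\to\alpha\in(0,\infty)$ and $d$ fixed. Limits in $d$ are taken afterwards.

Let $\Gamma$ be the image of the unit circle under $\Lambda$, and $\nu$ the image of the uniform measure. Define
\begin{equation}
f(\zeta)=\int\frac{|\lambda|^2}{|\zeta-\lambda|^2}\,d\nu(\lambda),\qquad
\psi(\zeta)=\zeta+\alpha\zeta\int\frac{\lambda}{\zeta-\lambda}\,d\nu(\lambda),
\end{equation}
\begin{equation}
\Omega=\{\zeta\notin\Gamma:\ \alpha f(\zeta)<1\},\qquad S=\mathbb C\setminus\psi(\Omega).
\end{equation}
The function $f$ is lower semicontinuous. It is infinite on $\Gamma\setminus\{0\}$, equals $1$ at the origin, and vanishes at infinity. The relations $\alpha f(\zeta)=1$, $w=\psi(\zeta)$ are the boundary equations of Ref.~\cite{JCHH}, with Green's function $G=1/\zeta$. The next statement says in what sense $S$ is the limiting spectrum.

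\begin{proposition}\label{P}
(a) The map $\psi$ is conformal on $\Omega$ and matches its bounded components with those of $\mathbb C\setminus S$.

(b) For either pattern distribution, a compact set disjoint from $S\cup\{0\}$ contains no eigenvalue of $J$, with probability tending to one. For $w\in S\setminus\{0\}$, the least singular value of $J-w$ tends to zero in probability.

(c) For Gaussian patterns, the eigenvalue distribution of $J$ converges weakly in probability to a measure whose support agrees with $S$ away from the origin.
\end{proposition}

This is a supporting result of a familiar type (compare Refs.~\cite{BH,CKMYZ,Han}). We prove it in Appendix~\ref{appC}, because the entries here are real and $\Lambda(U)$ may be singular.

A \emph{void} is a bounded component of $\mathbb C\setminus S$. We write $V$ for the number of voids. By Proposition~\ref{P}(a), it is the number of bounded components of $\Omega$.

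\begin{theorem}\label{T1}
Let $d\ge2$, with $c$ arbitrary. Then $V=2d-2$ for all sufficiently small $\alpha$, and $V=0$ for $\alpha\ge4(d+1)$.
\end{theorem}

Our main result concerns $c=0$. With $\gamma_E$ denoting Euler's constant, put
\begin{equation}
A_\alpha=\gamma_E+\min_{x\in\mathbb R}\Big(x\arctan x-\frac{\pi x}{2\alpha}\Big),\qquad\alpha>1 .
\end{equation}

\begin{theorem}\label{T2}
Let $c=0$ and $0<\delta<1$. There is a constant $C_\delta$ such that the following hold.

(i) If $d\ge2$ and $\alpha<1$, then $V\ge2d-2$.

(ii) If $d\ge C_\delta$ and $\alpha\le1-\delta$, then $V=2d-2$.

(iii) If $1+\delta\le\alpha\le d/C_\delta$, then
\begin{equation}\label{count}
V=V_*+O_\delta\Big(1+\frac{V_*^2}{d\ln V_*}\Big),\qquad\text{where}\quad V_*\big[\ln(2V_*)+A_\alpha\big]=\frac d\alpha .
\end{equation}
In particular, $V\sim d/[\alpha\ln(d/\alpha)]$ as $d/\alpha\to\infty$, uniformly in $\alpha\ge1+\delta$.

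(iv) If $d$ is large and $\alpha\le3d/8$, then $V\ge1$. For $d=2$, $V\ge1$ whenever $\alpha<3\sqrt3/4$.
\end{theorem}

\section{Geometry of the spectral boundary}
In this section we first describe the \emph{faces} of $\Gamma$, that is, the components of its complement. We then derive exact and asymptotic formulas for $f$.

\subsection{Faces of the symbol curve}
The curve $\Gamma$ is an affine image of $\Gamma_0=p(\{|z|=1\})$. For $\Im s>0$ set
\begin{equation}
a=\arg s,\quad b=\arg(s+1),\quad \vt=a-b,\quad u=1+\frac1s=\rho e^{-i\vt},\quad \chi=d\vt-b,\quad x=\cot b .
\end{equation}
The pair $(b,\vt)$ maps the upper half-plane bijectively onto the triangle $b,\vt>0$, $b+\vt<\pi$. The law of sines in the triangle with vertices $-1,0,s$ gives
\begin{equation}\label{sines}
|s|\sin\vt=\sin b,\qquad |s+1|\sin\vt=\sin a,\qquad \rho=\cos\vt+x\sin\vt .
\end{equation}
Introduce
\begin{equation}
\ell(z)=(s+1)z-s=s(uz-1),\qquad R(z)=z^{d+1}/\ell(z),\qquad z_*=e^{2i\vt}.
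\end{equation}
Direct computation gives $\ell(z_*)=e^{2ia}$, $R(z_*)=e^{2i\chi}$, $zR'/R=d-s/\ell$, and
\begin{equation}\label{tri}
\ell(z)-z^{d+1}=(z-1)\big(s-p(z)\big),\qquad
|\ell(e^{i\theta})|^2-1=4|s(s+1)|\sin\frac\theta2\,\sin\Big(\frac\theta2-\vt\Big).
\end{equation}
Thus $p(z)=s$ is a trinomial equation. Counting the roots of a trinomial through the angles of a triangle goes back to Bohl~\cite{Bohl}.

\begin{lemma}\label{L1}
Let $d\ge2$. The curve $\Gamma_0$ divides the upper half-plane into the connected sets
\[
O_k=\{k\pi<\chi<(k+1)\pi\},\qquad -1\le k\le d-1 .
\]
For $s\in O_k$, exactly $k+1$ roots of $p(z)=s$ lie in the unit disk. The curve has $2d-2$ bounded faces.
\end{lemma}
\begin{proof}
By Eq.~\eqref{tri}, $|R|=1$ on the unit circle only at $1$ and $z_*$. Since $p(1)=d$ is real, $s\in\Gamma_0$ if and only if $R(z_*)=1$, that is, $\chi\in\pi\mathbb Z$. In the triangle of $(b,\vt)$ the function $\chi$ is linear with range $(-\pi,d\pi)$. So each $O_k$ is nonempty and convex in these coordinates.

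The formula $p(e^{i\theta})=e^{i(d+1)\theta/2}\sin(d\theta/2)/\sin(\theta/2)$ shows that $\Gamma_0\cap\mathbb R=\{-1,0,d\}$. The limits of $\chi$ show that $(-\infty,-1)$ borders $O_{-1}$ and $(-1,0)$ borders $O_{d-1}$. Near $s>0$ we have $\chi/\vt\to d-s$, so $(0,d)$ borders $O_0$ and $(d,\infty)$ borders $O_{-1}$. Hence $O_{-1}$, $O_0$ and $O_{d-1}$ join their mirror images, and the first gives the unbounded face. The remaining $d-2$ sets and their mirror images are separate faces. This makes $2+2(d-2)$ bounded faces.

There are no roots in the disk for $s\in O_{-1}$. There are $d$ for $s\in O_{d-1}$, because $|\ell(z)|\le|z|<|z|^{d+1}$ when $-1<s<0$ and $|z|>1$. On each of the $d$ lines in between, the only root on the circle is $z_*$, and it is simple since $zR'/R=d-\bar s\ne0$ there. So each line raises the count by one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
Let $O$ be a face of $\Gamma$. By the residue theorem, $f$ is semialgebraic on $O$. Hardt's theorem~\cite{Hardt} says that a continuous semialgebraic function is a trivial fibration over some half-line $[t_0,\infty)$. For $t>t_0$, both $O$ and $O\cap\{f<t\}$ therefore retract by deformation onto $O\cap\{f\le t_0\}$. Thus $O\cap\Omega$ is nonempty and connected for small $\alpha$. It is unbounded exactly when $O$ is, so Lemma~\ref{L1} gives $V=2d-2$.

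From a point outside the convex hull of $\Gamma$, $f$ decreases strictly along a ray to infinity. Hence all critical points of $f$ and all bounded components of $\Omega$ lie in the hull. There,
\[
f\ge\frac{c^2+d\gamma^2}{4(|c|+d|\gamma|)^2}\ge\frac1{4(d+1)}
\]
by the Cauchy--Schwarz inequality. This proves the second claim.
\end{proof}

\subsection{Exact formulas}
From here to the end of Sec.~\ref{secIV}, and in Appendices~\ref{appA} and~\ref{appB}, we take $c=0$. We also take $\gamma=1$, which only rescales the spectrum. Put $H=\rho f(s)$ and
\begin{equation}
q(z)=e^{i\vt}\frac{z-1}{z-z_*},\qquad Q(z)=q(z)-\rho\,\frac{z-1}{uz-1}=\frac{e^{2ia}q(z)}{\ell(z)} .
\end{equation}
On the unit circle $q=\cos\vt+\sin\vt\cot(\theta/2-\vt)$ is real, and Eq.~\eqref{tri} gives
\[
\frac{s}{s-p}=\frac{z-1}{uz-1}\,\frac1{1-R},\qquad \frac{\rho|s|^2}{|s-p|^2}=q\,\Re\frac{1+R}{1-R}.
\]
Expand $|p/(s-p)|^2=|1-s/(s-p)|^2$ and integrate, with a principal value at $z_*$. The result is
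\begin{equation}\label{master}
H=\rho-\cos\vt+2\Re\,{\rm PV}\!\oint_{|z|=1}\frac{Q(z)}{1-R(z)}\frac{dz}{2\pi iz},
\qquad \frac{Q}{1-R}=\frac{e^{i(\vt+2a)}}{(z-z_*)(s-p(z))}.
\end{equation}

The residue at $0$ is $-(\rho-e^{-i\vt})$, and the real part of the residue at $z_*$ is $-\sin\vt\cot\chi$. We close the contour inward in $O_{-1}$ and $O_0$, and outward in $O_{d-1}$. By Lemma~\ref{L1},
\begin{equation}\label{closed}
H=\begin{cases}
-(\rho-\cos\vt)-\sin\vt\cot\chi,& s\in O_{-1},\\
\phantom{-}(\rho-\cos\vt)+\sin\vt\cot\chi,& s\in O_{d-1},\\
\phantom{-}(\rho-\cos\vt)-\sin\vt\cot\chi+2\Re\big[(\rho-e^{i\vt})(\Theta-1)\big],& s\in O_0 .
\end{cases}
\end{equation}
In the last line, $(\rho-e^{i\vt})\Theta$ is the residue at the single interior root $z_0$. Explicitly,
\begin{equation}\label{Theta}
\Theta=\frac{1-sy}{(1-\bar sy)(1-dy)},\qquad y=uz_0-1=\frac{z_0^{d+1}}s .
\end{equation}
Letting $s$ approach the positive axis gives
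\begin{equation}\label{real}
f(s)=\frac{d}{(s+1)(s-d)}\quad(s>d),\qquad
f(s)=\frac1{s+1}\Big[\frac2{1-dy}-\frac d{d-s}\Big]\quad(0<s<d).
\end{equation}

These formulas determine the right edge of the spectrum, which controls the stability of the silent state of the network. In the unbounded face, $p/(s-p)$ is holomorphic in the unit disk and vanishes at $0$, so $\psi(s)=s$. For $|s|>d$, the Taylor coefficients of $p/(s-p)=\sum_{n\ge1}p^n/s^n$ are dominated by those at $|s|$, so $f(s)\le f(|s|)$. Also, $\psi$ is injective on $\{\alpha f\le1\}$ (Appendix~\ref{appC}). Hence, for $c=0$ and $\gamma>0$, the point
\begin{equation}\label{edge}
\lambda_+=\frac\gamma2\Big[d-1+\sqrt{(d+1)^2+4\alpha d}\,\Big]
\end{equation}
belongs to $S$, and $S$ lies in the disk $|w|\le\lambda_+$. For $d=1$ this is the known radius $\gamma\sqrt{1+\alpha}$.

\subsection{Expansion for a long Hebbian length}
In the other faces the residue sum has many terms. We replace it by a contour deformation of Abel--Plana type. Set
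\[
\kappa=d\sin\vt,\qquad \Delta={\rm dist}(\chi,\pi\mathbb Z),\qquad \varepsilon=\frac{1+|s|}d,\qquad \Psi(x)=\frac2\pi x\arctan x .
\]
By Eq.~\eqref{sines}, $\sin b=\kappa|s|/d$ and $\varepsilon\le2/\kappa$. We have $\Psi''>0$, and $\Psi'$ increases from $-1$ to $1$. Define
\begin{equation}
\varphi(\chi)=\lim_{\tau\downarrow0}\Big[4\int_\tau^\infty\Re\frac1{e^{t+2i\chi}-1}\,\frac{dt}t-2\ln\tau\Big].
\end{equation}
This function is even and $\pi$-periodic. The partial fraction expansion of the integrand, and the Mellin transform of $1/(e^t+1)$, give
\begin{equation}\label{phi}
\varphi''(\chi)=2\pi\sum_{j\in\mathbb Z}|\chi-j\pi|^{-3},\qquad \min\varphi=\varphi(\pi/2)=2\gamma_E-2\ln\frac\pi2 .
\end{equation}
In particular, $\varphi=O(1/\Delta)$, and $|\varphi'|\sim\pi\Delta^{-2}$ as $\Delta\to0$.

\begin{lemma}\label{L2}
There is an absolute $\varepsilon_0>0$ such that, for $\Delta>0$, $\kappa\ge1$ and $\varepsilon\le\varepsilon_0$,
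\begin{align}
H&=\frac{\sin\vt}\pi\Big[2x\arctan x+2\ln(2\kappa)+\varphi(\chi)+\mathcal E\Big],\qquad \mathcal E=O\Big(\frac1{\kappa\Delta}\Big),\label{H0}\\
\partial_\vt H&=\frac\kappa\pi\varphi'(\chi)+O\big(\kappa\varepsilon\Delta^{-2}+\Delta^{-3/2}+\ln\kappa\big),\label{H1}\\
\partial_\rho H&=\Psi'(x)+\frac{\sin^2b}\pi\Big[\varphi'(\chi)+O\big(\kappa^{-1}\Delta^{-2}\big)\Big].\label{H2}
\end{align}
The derivatives refer to the coordinates $(\rho,\vt)$, and the constants are absolute. On $|x|\le M$, $\Delta\ge1/2$, the first and second derivatives of $\mathcal E$ in the coordinates $(x,\chi)$ are $O_M(1/\kappa)$.
\end{lemma}

The proof is given in Appendix~\ref{appA}. The estimates are uniform up to the points $0$ and $-1$, where about $d$ branches of the curve cross.

\section{Number of voids and the transition at unit load}\label{secIV}
We now locate the critical points of $f$, and then count the components of its sublevel sets.

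\subsection{Critical points}
\begin{lemma}\label{L3}
For $0<\delta<1$ there are $\eta,M>0$ such that, for large $d$, every critical point of $f$ with $\Im s\ge0$ and $|s|\le\eta d$ satisfies $f<1+\delta$. If it also satisfies $f\le1-\delta$, then $\Im s>0$, $|x|\le M$ and $\Delta\ge1$.
\end{lemma}
\begin{proof}
Take $d\ge1/\eta$, so that $\varepsilon\le2\eta$. At a critical point, $\partial_\vt H=0$ and $\partial_\rho H=f$. If $\kappa\le1$, which includes the real axis, Eq.~\eqref{closed} gives $\partial_\rho H=\pm1+O(\eta)$ (see Appendix~\ref{appB}). Since $f>0$, we get $|f-1|<\delta$ for small $\eta$.

Now let $\kappa\ge1$. For small $\eta$, Eq.~\eqref{H1} yields an absolute $\Delta_0>0$ such that
\begin{equation}\label{wall}
|\partial_\vt H|\ge\frac{\kappa}{2\Delta^2}\qquad\text{whenever }\Delta\le\Delta_0 .
\end{equation}
So $\Delta>\Delta_0$ at a critical point, and Eq.~\eqref{H1} then gives $\varphi'(\chi)=O(\kappa^{-1/2})$. Since $\sin b\le\min(1,\eta\kappa)$, Eq.~\eqref{H2} gives
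\[
f=\Psi'(x)+O(\kappa^{-1/2}\sin^2b)=\Psi'(x)+O(\sqrt\eta).
\]
For small $\eta$ the error is below $\delta/2$, so $f<1+\delta$. If $f\le1-\delta$, then $-1/2<\Psi'(x)<1-\delta/2$, which gives $|x|\le M$ with $M$ depending only on $\delta$. Then $\kappa\ge\sin b/\eta$ is large for small $\eta$. Hence $\varphi'(\chi)$ is small, and $\Delta\ge1$ by Eq.~\eqref{phi}.
\end{proof}

The remaining critical points lie in a bounded number of shallow regions. The proof is in Appendix~\ref{appB}.

\begin{lemma}\label{L4}
For $\eta>0$ there is $L$ such that, for large $d$, the critical points with $|s|\ge\eta d$ are covered by at most $L$ disks, on each of which $f\le L/d$.
\end{lemma}

\subsection{Loads below one}
We first prove Theorem~\ref{T2}(i). As $s\to0$, $\chi-d\arg s\to0$. So the ray $\arg s=(k+\frac12)\pi/d$ lies in $O_k$ near the origin, for $0\le k\le d-1$, and it is not tangent to $\Gamma$. On this ray, $|p|/|s-p|$ is bounded on the unit circle, uniformly for small $s$. Dominated convergence gives $f\to1<1/\alpha$. Thus each of the $2d-2$ bounded faces meets $\Omega$.

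We turn to (ii). Fix a large $d$. By Lemmas~\ref{L3} and~\ref{L4} and conjugation symmetry, $f$ has no critical value in $[1+\delta,\infty)$.

We must also control the gradient near the origin. Let $s\to0$ with $f(s)\ge1+\delta$, so that $\rho\to\infty$. In the region $\kappa\le1$ we have $f\to1$ (Appendix~\ref{appB}), so eventually $\kappa\ge1$. Equation~\eqref{H0} gives $(1+\delta)\rho\le H\le\rho+O_d(1/\Delta)$, and hence $1/\Delta\gtrsim\rho$. By Eq.~\eqref{wall}, $|\partial_\vt f|\gtrsim\rho$. Since $|\partial_\vt s|=|s(s+1)|$, we obtain $|\nabla f|\gtrsim|s|^{-2}$.

Take two points of $\Omega$ in the same face, and join them by a path in that face. Choose $t\in(1+\delta,1/\alpha)$ above the values of $f$ at both points. Move each point of the path where $f>t$ along $-\nabla f/|\nabla f|^2$ until $f=t$.

This flow exists for the required time. It stays bounded because $f$ vanishes at infinity. It stays away from $\Gamma\setminus\{0\}$ because $f$ is infinite there. It meets no critical point, and it cannot reach the origin because its speed there is $O(|s|^2)$. The deformed path lies in $\Omega$. So each face contains exactly one component of $\Omega$, and $V=2d-2$. \qed

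\subsection{Loads above one}
We prove Theorem~\ref{T2}(iii), with constants depending only on $\delta$. Since $1/\alpha<1$, lower semicontinuity keeps the closure of $\Omega$ away from $\Gamma$. Each bounded component therefore contains a local minimum of $f$, with value below $1-\delta/2$. Take $\eta$ and $M$ from Lemma~\ref{L3} with $\delta/2$ in place of $\delta$. Enlarge $M\ge1$ so that $\Psi'(M)>1/(1+\delta)$, and let $k_0$ be a large constant. Note that $k\pi<d\vt<(k+2)\pi$ on $O_k$.

\emph{Extreme faces.} If $k<k_0$ or $k>d-k_0$, then $\kappa\le\pi(k_0+2)$ on $O_k$. One of our minima in such a face has either $|s|\ge\eta d$ or $|x|\le M$. In the second case $|s|=d\sin b/\kappa\gtrsim d$ as well. By Lemma~\ref{L4}, for large $d/\alpha$ these minima lie in $O(1)$ disks contained in $\Omega$. The extreme faces thus contribute $O(1)$ voids.

\emph{The other faces.} If $k_0\le k\le d-k_0$, then $\kappa\ge2(k_0-2)$, and $|s|\le d/\kappa\le\eta d$ throughout $O_k$. By Lemma~\ref{L3}, each component of $\Omega\cap O_k$ meets the box
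\[
B_k=\{|x|\le M,\ |\chi-(k+\tfrac12)\pi|\le1\}.
\]
At a point of $B_k\cap\Omega$, the inequality $H<\rho$ and Eq.~\eqref{H0} give $\cot\vt\ge\frac2\pi\ln\kappa-O(1)$. Put $\vt_k=\pi k/d$. For large $k_0$, we need only consider those $k$ with $\cot\vt_k\ge2M$. For these, $x>-\cot\vt$ on the box, so the whole box lies in $O_k$.

On $B_k$ we have $\vt-\vt_k=(\chi-k\pi+b)/d$. Hence, in the $C^2$ norm in $(x,\chi)$,
\[
\frac{\sin\vt}{\sin\vt_k}=1+O(1/k),\qquad \frac{\cos\vt}{\sin\vt_k}=\cot\vt_k+O(1/d).
\]
The set $\Omega$ is where $F=\pi(H-\rho/\alpha)/\sin\vt_k$ is negative. By Eq.~\eqref{sines} and Lemma~\ref{L2}, again in the $C^2$ norm,
\begin{equation}
F=2x\arctan x-\frac{\pi x}\alpha+\varphi(\chi)+2\ln(2d\sin\vt_k)-\frac\pi\alpha\cot\vt_k+O\Big(\frac{\ln k}k\Big).
\end{equation}
The main term has a uniformly positive definite Hessian on the box. For large $k_0$, $F$ is therefore convex, and $B_k\cap\Omega$ is connected. So $O_k$ contains exactly one component of $\Omega$ if $\min_{B_k}F<0$, and none otherwise. By Eq.~\eqref{phi},
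\begin{equation}\label{minF}
\min_{B_k}F=2\big[\ln(4k)+A_\alpha\big]-\frac d{\alpha k}+O\Big(\frac kd+\frac{\ln k}k\Big).
\end{equation}

The main term of Eq.~\eqref{minF} increases with $k$ and vanishes at $k_*=V_*/2$. For large $d/\alpha$, $k_*$ is large and $k_*/d$ is small. Outside $[k_*/2,2k_*]$ the main term has modulus $\gtrsim\ln k_*$, which exceeds the bounded error. Inside that interval its derivative is of order $(\ln k_*)/k_*$. The number of $k$ with $\min F<0$ is therefore
\[
k_*+O\big(1+k_*^2/(d\ln k_*)\big).
\]
Adding the mirror images and the extreme faces gives Eq.~\eqref{count}. \qed

\subsection{The last void}
To prove Theorem~\ref{T2}(iv), it suffices to find $s\in(0,d)$ with $\alpha f(s)<1$. We use Eq.~\eqref{real} with $s=p(z_0)$. For $d=2$, the choice $z_0=(\sqrt3-1)/2$ gives $s=1/2$ and $f=4/(3\sqrt3)$. For large $d$, take $z_0=e^{-2/d}$. Then $s/d\to\sigma=(1-e^{-2})/2$, and
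\[
d\,f(s)\to\frac1\sigma\Big[\frac2{1-e^{-2}/\sigma}-\frac1{1-\sigma}\Big]=2.659\ldots<\frac83 .
\]
This completes the proof of Theorem~\ref{T2}. \qed

\section{Conclusion}
At small load, the voids of the deep-Hebbian spectrum correspond to the faces of the curve traced by the learning kernel. There is one for each of the winding numbers $1$ and $d$, and a conjugate pair for each winding number in between. For $c=0$ and large $d$, all $2d-2$ persist without splitting up to any fixed load below one. Above one, apart from a bounded number of exceptions, only the outer voids remain, with winding numbers up to about $d/[2\alpha\ln(d/\alpha)]$. For this rule, the load at which the spectrum finally loses its holes is of the order of the Hebbian length.

Several questions are left open. We have not resolved the window around $\alpha=1$, or obtained the analogue of Eq.~\eqref{count} for $c\ne0$. We do not know whether the equality in Theorem~\ref{T2}(ii) holds for every $d\ge2$ and $\alpha<1$. For Rademacher patterns we have shown that $S$ is the limit of the pseudospectra, but not that the eigenvalues fill it. Finally, it would be interesting to learn how the heterogeneous gains in the Jacobian matrix change the count.

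\appendix

\section{Details of the contour deformation}\label{appA}
We prove Lemma~\ref{L2}. Define $n(R)=R/(1-R)$ for $|R|<1$, and $n(R)=1/(1-R)$ for $|R|>1$. By Eq.~\eqref{tri}, $|R|>1$ on the arc $0<\theta<2\vt$ and $|R|<1$ on the complementary arc. So $1/(1-R)$ equals $n(R)$ on the first arc and $1+n(R)$ on the second. We remove $|\theta-2\vt|<\tau/d$ from the integral in Eq.~\eqref{master}, and let $\tau\downarrow0$ at the end.

\subsection{The elementary part}
Direct integration gives
\begin{align*}
\int_{2\vt+\tau/d}^{2\pi}q\,\frac{d\theta}{2\pi}&=\Big(1-\frac\vt\pi\Big)\cos\vt+\frac{\sin\vt}\pi\ln\frac{2\kappa}\tau+o(1),\\
\int_{2\vt}^{2\pi}\frac{z-1}{uz-1}\frac{d\theta}{2\pi}&=1-\frac\vt\pi-\Big(1-\frac a\pi\Big)\Big(1-\frac1u\Big).
\end{align*}
For the second line, note that $\arg(uz-1)$ runs from $a$ to $2\pi-a$, with equal moduli at the two ends. The terms of $H$ not containing $n(R)$ therefore add up to
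\begin{equation}\label{A1}
(\rho-\cos\vt)\Big(1-\frac{2b}\pi\Big)+\frac{2\sin\vt}\pi\ln\frac{2\kappa}\tau+o(1).
\end{equation}
The first term equals $\Psi(x)\sin\vt$.

\subsection{Deformation onto two rays}
On the ray $z=e^{-t/d}$, $t\in\mathbb R$, we have $\ell=e^{-t/d}m$ and $R=r$, where
\[
m(t)=1-s(e^{t/d}-1),\qquad r(t)=e^{-t}/m(t).
\]
On the ray $z=z_*e^{-t/d}$ we have $\ell=e^{2ia}e^{-t/d}\bar m$ and $R=e^{2i\chi}\bar r$. On these two rays, respectively,
\[
q=q_0(t):=\big[\cos\vt+i\sin\vt\coth(t/2d)\big]^{-1},\qquad q=\cos\vt-i\sin\vt\coth(t/2d).
\]

We need three bounds on $m$.
\begin{enumerate}
\item For $|t|\le1/(4\varepsilon)$, $|m-1|\le2\varepsilon|t|$. Hence $\ln r=-t(1+O(\varepsilon))$, and $|1-e^{-2i\chi}r|\gtrsim\min(1,|t|+\Delta)$.
\item For $t<0$, $|m|\le1+\varepsilon|t|$.
\item For $t>0$, $1/|m|\le2+2te^{t/d}$. Indeed, $|m|\ge1/2$ if $\Re s\le0$ or $|s|(e^{t/d}-1)\le1/2$. Otherwise $|m|\ge\sin a=\kappa|s+1|/d\ge|s|/d\ge1/(2te^{t/d})$.
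\end{enumerate}
For small $\varepsilon_0$ they imply $|r|\le e^{-3t/4}$ for $t>0$, and $|1/r|\le e^{3t/4}$ for $t<0$.

On each circle $|z|={\rm const}$, the modulus $|uz-1|$ takes its minimum over $2\vt\le\theta\le2\pi$, and its maximum over $0\le\theta\le2\vt$, at the endpoints. So $|R|<1$ in the sector inside the second arc, and $|R|>1$ in the sector outside the first. The function $Q\,n(R)/z$ is holomorphic in both sectors and is $O(|z|^{-2})$ at infinity. We may therefore move both arcs onto the two rays. The two small quarter circles around $z_*$ contribute $-\frac i2\sin\vt+o(1)$ in total, which has no real part in the limit.

Regard $s$ and $\chi$ as independent variables, and set
\[
K(t;s,\chi)=\frac{e^{t/d}}{m}\,n(e^{-2i\chi}r),\qquad K_0(t;\chi)=n(e^{-2i\chi-t}).
\]
The two rays contribute to $H$ the amount
\[
\frac1{\pi d}\int_{|t|>\tau}\Big\{\sin\vt\coth\frac t{2d}\,\Re K+\cos\vt\,\Im K+\Im\big[e^{2ia}q_0K(t;s,0)\big]\Big\}dt+o(1).
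\]
The function $\Re K_0$ is odd in $t$. Adding Eq.~\eqref{A1} and using the definition of $\varphi$, we obtain Eq.~\eqref{H0} with $\mathcal E=E_1+E_2/\kappa$, where
\begin{align*}
E_1&=\Re\int_{\mathbb R}\Big[\frac1d\coth\frac t{2d}\,K-\frac2tK_0\Big]dt,\\
E_2&=\Im\int_{\mathbb R}\Big[\cos\vt\,K(t;s,\chi)+e^{2ia}q_0K(t;s,0)\Big]dt .
\end{align*}

\subsection{Estimates of the remainder}
Put $v=s/d$. Since $|\partial_vm|\le|t|e^{|t|/d}$, the three bounds above give, for $j+k\le2$,
\begin{align*}
|\partial_v^k\partial_\chi^jK|&\lesssim e^{-|t|/2}\,|t|^k\,(|t|+\Delta)^{-1-j-k},\\
|\partial_\chi^j(K-K_0)|&\lesssim\varepsilon\,e^{-|t|/2}\,|t|\,(|t|+\Delta)^{-2-j}.
\end{align*}
For $t<0$ one uses the form $K=e^{t/d}/(m-e^{-2i\chi-t})$, which needs no lower bound on $m$. For $|t|>1/(4\varepsilon)$, the second line follows by bounding $K$ and $K_0$ separately.

Also $|d^{-1}\coth(t/2d)-2/t|\le1/d$. The function $q_0$ and its first two derivatives in the variable $d\vt$ are $O(|t|/\kappa)$, which cancels the pole of $K(t;s,0)$. Integrating, we obtain the following bounds for derivatives of total order at most two, with $j$ the number of $\chi$-derivatives.
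\begin{itemize}
\item Those of $E_1(v,\chi)$ are $O(\Delta^{-1-j})$. They are $O(\varepsilon\Delta^{-1-j})$ if no $v$-derivative is taken.
\item Those of $E_2$, in the variables $(v,\chi,a,d\vt)$, are $O(\Delta^{-1/2-j})$.
\end{itemize}
As $\varepsilon\le2/\kappa$, this proves the bound in Eq.~\eqref{H0}.

In the coordinates $(\rho,\vt)$ we have
\begin{gather*}
\partial_\vt s=is(s+1),\qquad \partial_\vt b=\Re s,\qquad \partial_\vt\chi=d-\Re s,\\
\partial_\rho s=-e^{-i\vt}s^2,\qquad \partial_\rho\chi=-\partial_\rho a=-\partial_\rho b=\frac{\sin^2b}{\sin\vt}.
\end{gather*}
The chain rule gives
\[
\partial_\vt(\mathcal E\sin\vt)=O(\kappa\varepsilon\Delta^{-2}+\Delta^{-3/2}),\qquad
\partial_\rho(\mathcal E\sin\vt)=O(\kappa^{-1}\Delta^{-2}\sin^2b).
\]
The first term of Eq.~\eqref{A1} has $\rho$-derivative $\Psi'(x)$. Its $\vt$-derivative is bounded, because $|\rho-\cos\vt|\le1/|s|$. Differentiating the remaining explicit terms gives Eqs.~\eqref{H1} and~\eqref{H2}.

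Finally, in the coordinates $(x,\chi)$ with $|x|\le M$, the first two derivatives of $a$ and of $d\vt=\chi+b$ are bounded. Those of $v=e^{ia}\sin b/\kappa$ are $O(1/\kappa)$. This proves the last assertion of Lemma~\ref{L2}. \qed

\section{Regions not covered by the expansion}\label{appB}
\subsection{Near the real axis}
Let $\kappa\le1$ and $|s|\le\eta d$, with $\eta$ small and $d\ge1/\eta$. Then $\sin b\le\eta\kappa$, and the distance from $d\vt$ to $\{0,d\pi\}$ lies in $[\kappa,\pi\kappa/2]$. Hence $|\sin\chi|\gtrsim\kappa$. There are three cases. If $\vt$ and $b$ are near $0$, then $s\in O_0$. If $\vt$ is near $0$ and $b$ is near $\pi$, then $s\in O_{-1}$. If $\vt$ is near $\pi$, then $s\in O_{d-1}$. So Eq.~\eqref{closed} applies, with
\[
\sin\vt\cot\chi=O(1/d),\qquad \partial_\rho(\sin\vt\cot\chi)=-\sin^2b/\sin^2\chi=O(\eta^2).
\]

It remains to bound the extra term in $O_0$. There $\rho=\cos\vt+\cos b/|s|\ge1+1/(2|s|)$. Put $T=d/|s|\ge1/\eta$ and $\beta=su^{d+1}$. The cubic term of the binomial expansion gives $|\beta|\gtrsim dT^2$.

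The number $y$ in Eq.~\eqref{Theta} solves $\beta y=(1+y)^{d+1}$. By contraction, this equation has a solution for which $y$ and $\beta\,\partial_\beta y$ are $O(1/|\beta|)$. This solution has $|1+y|<\rho$, so it corresponds to the interior root. Since $\partial_\rho\ln\beta=(d-s)/\rho$, we get $\Theta-1=O(T^{-2})$ and $\partial_\rho\Theta=O(dT^{-2})$. As $|\rho-e^{i\vt}|=1/|s|$, the extra term has $\rho$-derivative $O(1/T)$.

Thus $\partial_\rho H=\pm1+O(\eta)$ in all three cases, and on the real axis by continuity. The same formulas show that $f=H/\rho\to1$ as $s\to0$ in this region.

\subsection{Far from the origin}
We prove Lemma~\ref{L4}. Critical points lie in the convex hull of $\Gamma$, so $\sigma=s/d$ satisfies $\eta\le|\sigma|\le1$. Write
\[
d\,f(d\sigma)=\frac1{2\pi}\int_{-\pi d}^{\pi d}\frac{|h_d(t)|^2}{|\sigma-h_d(t)|^2}\,dt,\qquad h_d(t)=\frac{p(e^{it/d})}d .
\]
Since $|h_d(t)|\le\pi/|t|$, the range $|t|\ge4\pi/\eta$ contributes $O_\eta(1)$ to the gradient. On the remaining range, $h_d$ converges in $C^2$ to $h(t)=(e^{it}-1)/(it)$. Away from its zeros, $h$ is an injective immersion, because $\Im(1/h)=-t/2$.

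A point $\sigma$ at a small distance $r$ from $\Gamma/d$ is therefore close to a single regular arc, on which $|h_d|\ge\eta/2$. That arc contributes $\gtrsim_\eta r^{-2}$ to the derivative in the normal direction, and the rest contributes $O_\eta(1)$, uniformly for large $d$. So the critical points stay at distance at least $r_0(\eta)\,d$ from $\Gamma$. They are covered by $O_\eta(1)$ disks of radius $r_0d/2$ centered at critical points. Since $\int|\lambda|^2d\nu=d$, we have $f\le4/(r_0^2d)$ on each disk. \qed

\section{From the random matrix to the limiting spectrum}\label{appC}
We prove Proposition~\ref{P}. Here $c$ is arbitrary, $X=\Lambda(U)$, integrals are against $\nu$, and auxiliary symbols are local to this appendix.

\subsection{The conformal map}
Let $Z=\{\alpha f\le1\}$, a closed set. On $Z$,
\[
\psi(\zeta_1)-\psi(\zeta_2)=(\zeta_1-\zeta_2)\Big[1-\alpha\int\frac{\lambda^2}{(\zeta_1-\lambda)(\zeta_2-\lambda)}\Big].
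\]
By the Cauchy--Schwarz inequality, the bracket can vanish only if $\zeta_1/\lambda=\overline{\zeta_2/\lambda}$ on $\Gamma$. Unless $\zeta_1=\zeta_2=0$, this would put $\Gamma$ in a line. So $\psi$ is injective on $Z$, and $\psi'\ne0$ on $Z\setminus\{0\}$. It is continuous on $Z$, since $|\psi(\zeta)|\le(1+\sqrt\alpha)|\zeta|$ there, and $\psi=\zeta+O(1)$ at infinity. Hence it is a homeomorphism of $Z$ onto a closed set. This gives (a).

\subsection{The limit operator}
Polynomials in a GOE matrix and deterministic matrices converge to their free limit in trace and in norm, provided the deterministic matrices converge in this sense~\cite{FSW}. Apply this with Gaussian $\xi$ as a block of a GOE matrix. Then $J$ converges in trace and norm to an operator $j$, whose free cumulants with $k$ entries $j$ and $l$ entries $j^*$ are $\alpha\int\lambda^k\bar\lambda^l$. On the full Fock space over $L^2(\alpha\nu)$ it has the realization~\cite[Lectures 12 and 13]{NS}
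\[
j=\alpha\textstyle\int\lambda+\mathsf l(\lambda)+\mathsf l(\bar\lambda)^*+\mathsf g(\lambda),
\]
where $\mathsf l$ is the creation operator and $\mathsf g$ is the gauge operator. For $\zeta\in\Omega\setminus\{0\}$ and $k=\lambda/(\zeta-\lambda)$, multiplying out gives
\[
\psi(\zeta)-j=\big(1-\mathsf l(\bar k)^*\big)\big(\zeta-\mathsf g(\lambda)\big)\big(1-\mathsf l(k)\big).
\]
All three factors are invertible, since $\|\mathsf l(k)\|^2=\alpha f(\zeta)<1$. So the spectrum of $j$ lies in $S\cup\{0\}$.

Conversely, we show that the support of the Brown measure of $j$ contains $S\setminus\{0\}$. Write the inverse of the $2\times2$ Green's function of the Hermitization of $w-j$, regularized by $\epsilon>0$, as $\left(\begin{smallmatrix}ih&\zeta\\ \bar\zeta&ih\end{smallmatrix}\right)$ with $h>0$. With $D=|\zeta-\lambda|^2+h^2$, the matrix-valued $R$-transform relation~\cite{MS} reads
\begin{equation}\label{dyson}
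\epsilon=h\Big(1-\alpha\int\frac{|\lambda|^2}D\Big),\qquad
w=\zeta+\alpha\int\Big(\lambda+\frac{\lambda^2\,\overline{(\zeta-\lambda)}}D\Big).
\end{equation}
It holds for large $\epsilon$, and hence for all $\epsilon>0$ by analyticity. The Brown measure is the distributional limit of $\pi^{-1}\partial_{\bar w}g$ as $\epsilon\to0$, where $g=\sigma\bar\zeta$ and $\sigma=1/(|\zeta|^2+h^2)$.

Fix $w\notin\psi(Z)$ and let $\epsilon\to0$. By the first equation, the integrand in the second is bounded in $L^2$, and so $(\zeta,h)$ stays bounded. A limit point with $h=0$ would have $\zeta\in Z$ by Fatou's lemma, and $w=\psi(\zeta)$. So all limit points lie on the smooth surface $\alpha\int|\lambda|^2/D=1$, $h>0$.

By Sard's theorem, almost every $w$ is a regular value of the map $w(\zeta,h)$ on this surface. For such $w$, Eq.~\eqref{dyson} defines a local diffeomorphism $(\zeta,h)\mapsto(w,\epsilon)$ at a limit point. By continuity, its inverse agrees with the Green's function for $\epsilon>0$. So the Brown measure has the smooth density $\pi^{-1}\partial_{\bar w}g$ near $w$.

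To see that this density is nonzero, put $\tilde D=\sigma D=1-2\Re(\lambda g)+\sigma|\lambda|^2$. The surface is $\Phi:=\alpha\int|\lambda|^2/\tilde D-1/\sigma=0$, and on it $w=\alpha\int\lambda/\tilde D$. Let $B$, $C$, $F$ be the integrals of $\alpha/\tilde D^2$ times $|\lambda|^2$, $\lambda|\lambda|^2$, $|\lambda|^4$, respectively. The constraint gives $1/\sigma=B-2\Re(gC)+\sigma F$. Up to sign, the Jacobian of $(w,g,\Phi)$ with respect to $(g,\bar g,\sigma)$ is
\[
|C|^2-B(F-\sigma^{-2})=\frac{|B-gC|^2+(\sigma-|g|^2)|C|^2}{\sigma}>0 .
\]
Hence $\partial_{\bar w}g\ne0$, and the support contains the closure of $\mathbb C\setminus\psi(Z)$.

Any other point of $S\setminus\{0\}$ is $\psi(\zeta_0)$ with $\alpha f(\zeta_0)=1$ and $\zeta_0\notin\Gamma$. As $f$ is strictly subharmonic, there are $\zeta_n\to\zeta_0$ outside $Z$. The map $\psi$ is injective near $\zeta_0$ and is a homeomorphism on $Z$, so $\psi(\zeta_n)\notin\psi(Z)$ for large $n$. Thus $\psi(\zeta_0)$ lies in the support too.

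\subsection{Finite networks}
Convergence in norm now gives (b) for Gaussian patterns. Compact sets are handled by the Lipschitz dependence of singular values on $w$.

For Rademacher patterns, consider the matrix $\left(\begin{smallmatrix}w&\xi^{\rm T}/\sqrt N\\ X\xi/\sqrt N&1\end{smallmatrix}\right)$. Its least singular value is comparable to that of $J-w$ when $\|\xi\|=O(\sqrt N)$. Its Hermitian dilation is a deterministic matrix plus a sum of independent centered matrices of norm $O(N^{-1/2})$. The matrix variance is bounded, and the matrix elements between unit vectors have variance $O(1/N)$. By the universality theorem for the spectrum in Ref.~\cite{BvH}, the spectrum of such a matrix is within Hausdorff distance $o(1)$ of that of its Gaussian counterpart, with probability tending to one. This transfers (b).

For (c), fix $w\ne0$, let $M=J-w$, and order its singular values as $s_1\ge\dots\ge s_N$. By the Hermitization lemma~\cite{BC}, it suffices to show that $\ln$ is uniformly integrable, in probability, against their empirical distribution. Since $s_1=O(1)$, this follows from two bounds that hold with probability tending to one:
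\begin{equation}\label{sv}
s_N\ge N^{-O(1)},\qquad s_{N-2k}\gtrsim k/N\quad(\sqrt N\le k\le c_0N),
\end{equation}
where $c_0>0$ is a small constant.

For the first bound, condition on all columns of $\xi$ except two, $x_1$ and $x_2$. By the Schur formula, the corresponding $2\times2$ block of $M^{-1}$ is the inverse of $(x_k^{\rm T}Tx_l-w\delta_{kl})$, for a fixed complex matrix $T$. Split $T=T_++T_-$ into its symmetric and antisymmetric parts. The determinant of this $2\times2$ matrix is
\[
(x_1^{\rm T}T_+x_1-w)(x_2^{\rm T}T_+x_2-w)-(x_1^{\rm T}T_+x_2)^2+(x_1^{\rm T}T_-x_2)^2 .
\]
Let $L\ge|w|^2$ be the largest modulus of a coefficient of this polynomial. Its quadratic terms show that the entries of $T_+$ are $O_w(L)$. The coefficients of $x_{1\mu}^2x_{2\mu'}^2$ then show the same for $T_-$. Its Gaussian $L^2$ norm is at least $N^{-O(1)}L$. By the Carbery--Wright inequality~\cite{CW}, a quartic polynomial is smaller than $t$ times its $L^2$ norm with probability $O(t^{1/4})$. So each entry of $M^{-1}$ is at most $N^{O(1)}$ with probability at least $1-N^{-3}$, which gives the first bound.

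For the second bound we follow the distance method of Ref.~\cite{TV}. Delete a fixed set $I$ of $k$ rows of $M$. For $i\notin I$, let $W$ be the space of vectors $v$ with $v_i=0$ and $(Mv)_l=0$ for all $l\notin I\cup\{i\}$. It has dimension at least $k$ and is independent of the column $\xi_i$.

For $v\in W$, the equations $wv_l=\xi_l^{\rm T}X\xi v/N$ give $\|v_{I^c}\|\lesssim\|X\xi v\|/\sqrt N$. A positive fraction of the singular values of $X$ are bounded below, so for small $c_0$ we also have $\|X\xi v_I\|\gtrsim\sqrt N\|v_I\|$. Both estimates fail with exponentially small probability. Together they give $\|X\xi v\|\gtrsim\sqrt N\|v\|$ on $W$.

The distance from row $i$ to the span of the other retained rows is at least the supremum of $|\xi_i^{\rm T}X\xi v|/N$ over unit vectors $v\in W$. This is $\gtrsim\sqrt{k/N}$, except with probability exponentially small in $k$. The sum of the inverse squared singular values of the retained matrix equals the sum of these inverse squared distances, and is therefore $O(N^2/k)$. Interlacing gives the second bound in Eq.~\eqref{sv}, which proves (c). \qed

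\end{document}
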